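# Agnostic Learning, Communication, and the Number of Parties

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeled sample is split among several parties. They want to agree on a classifier that makes at most $1+\gamma$ times as many mistakes as the best hypothesis in a given class. Kane, Livni, Moran and Yehudayoff asked how communication trades off against accuracy in this problem. Filmus, Mehalel and Moran asked whether a factor of $2$ or less is possible with polylogarithmic communication.

We show that for randomized protocols the exponent of $1/\gamma$ depends on the number of parties, even when that number is a small constant. Up to factors polylogarithmic in the sizes of the domain, class and sample, the cost for two parties is $\Theta(1/\gamma)$ bits. Four parties need $\Omega(\gamma^{-4/3})$ bits, and $2^m$ parties need $\Omega(\gamma^{-2+2/(m+1)})$. The lower bounds hold for improper learners with unlimited interaction, and already for additive error.

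## 1 Introduction

When training data is held at several sites, communication can be the main cost of learning. For noiseless data this cost is small: distributed boosting reaches error $\epsilon$ with communication logarithmic in $1/\epsilon$ [2, 8]. Noisy data is less well understood. Sending a random subsample gives excess error $\epsilon$ at a cost of order $1/\epsilon^2$, while the reduction from set disjointness in [14] gives a lower bound of order $1/\epsilon$.

The difficulty in closing this gap is that the learner may be improper. A lower bound would naturally hide one good hypothesis among many that look almost as good. An improper learner can combine these decoys into a classifier that beats the hidden hypothesis, without ever finding it.

We show that two parties can always exploit this. With communication linear in the inverse accuracy, they either locate a good hypothesis or construct a classifier that is at least as good. Four parties cannot. The additional parties can cancel the decoys in the joint sample, so that combining them gains nothing, while the cancellation is too expensive for a protocol to use.

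### 1.1 Notation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Subscripts in $O_k$ and $\Omega_k$ mark other dependencies. For $\nu\in\mathbb R^X$ and $S\subset X$, let $\nu(S)=\sum_{x\in S}\nu(x)$. Products and inequalities between functions are pointwise. Entropy and information are measured in nats.

### 1.2 Distributed Agnostic Learning

Fix a finite domain $X$ and a class $\mathcal H\subset\{\pm1\}^X$. A sample of $n$ examples from $X\times\{\pm1\}$ is divided arbitrarily among $k$ parties, who know $n$. For $f\in[-1,1]^X$ define
$$\mathrm{err}(f)=\sum_{i=1}^n\frac{1-y_if(x_i)}2,\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\mathrm{err}(h).$$
For a classifier $f\in\{\pm1\}^X$, this counts its mistakes.

**Definition 1.1.** In a *protocol*, the parties share random coins and write bits on a common blackboard. Local computation is free. The cost is the worst-case number of bits written. An object is *public* if it is determined by the coins and the transcript. The output is a public classifier $f$, not necessarily in $\mathcal H$.

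The protocol has *factor* $1+\gamma$ if, on every input, $\mathrm{err}(f)\le(1+\gamma)\mathrm{OPT}$ with probability at least $2/3$. It has *excess error* $\epsilon$ if the same holds with $\mathrm{err}(f)\le\mathrm{OPT}+\epsilon n$.

Factor $1+\epsilon$ implies excess error $\epsilon$.

Kane, Livni, Moran and Yehudayoff [14] showed that for VC dimension $d$, two parties achieve excess error $\epsilon$ by exchanging $\tilde O_d(\epsilon^{-2+2/(d+1)}+\log n)$ examples and bits. They proved a lower bound of $\tilde\Omega(1/\epsilon)$. They left open both the dependence on $\epsilon$ and the tradeoff with a multiplicative factor.

Constant factors are achievable with polylogarithmic communication [2, 5]. Filmus, Mehalel and Moran [11] note that these methods reach every factor above $2$, and ask about smaller factors. They also reach factor $1$ at a cost nearly linear in $\mathrm{OPT}$, and show that $\Omega(\mathrm{OPT})$ bits are necessary for singletons, even for randomized two-party protocols. Taking $\mathrm{OPT}$ just below $1/\gamma$ shows that factor $1+\gamma$ requires $\Omega(1/\gamma)$ bits.

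For the different task of estimating one expectation, a two-party improvement from $1/\epsilon^2$ to $1/\epsilon$ appears in [12].

### 1.3 Our Contribution: Two Parties vs Four

Our first result matches the $\Omega(1/\gamma)$ bound.

**Theorem 1.2.** For every $X$, $\mathcal H$, $n$ and $0<\gamma\le1$, there is a two-party protocol with factor $1+\gamma$ and cost
$$O\!\left(\frac{\log^3(2n|X||\mathcal H|)\,\log^9(2n)}{\gamma}\right).$$

By the Sauer–Shelah lemma, the cost is $\mathrm{poly}(d,\log|X|,\log n)/\gamma$ for VC dimension $d$. This answers the question of [11] for two parties, with the optimal dependence on $\gamma$.

The protocols of [2, 5, 11] work for $k$ parties at a cost that grows about linearly in $k$. One might expect the same of Theorem 1.2. Our main lower bound rules out such an extension, whatever its dependence on $k$.

**Theorem 1.3.** Fix $m\ge1$ and let $k=2^m$. For every sufficiently small $\epsilon$ there is a class of parities with $|X|,|\mathcal H|,n\le\mathrm{poly}(1/\epsilon)$ for which every $k$-party protocol with excess error $\epsilon$ has cost
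$$\Omega_k\!\left(\frac{\epsilon^{-2+2/(m+1)}}{\log^2(1/\epsilon)}\right).$$
In particular, four parties need $\tilde\Omega(\epsilon^{-4/3})$ bits.

If the parties are merged into two groups in any way, Theorem 1.2 solves these instances with $\tilde O(1/\epsilon)$ bits. So for $k\ge4$, Theorem 1.3 cannot be proved by the usual partition argument, whose limitations are studied in [9]. The separation persists in bounded VC dimension.

**Theorem 1.4.** For every $m\ge1$ and $\xi>0$ there is $d$ such that Theorem 1.3 holds for classes of VC dimension at most $d$, with the bound $\Omega_{m,\xi}(\epsilon^{-2+2/(m+1)+\xi})$.

An example in these instances takes $O(\log(1/\epsilon))$ bits. Both lower bounds therefore also hold, with a logarithmic loss, when an example costs one unit as in [14].

We do not determine the exact exponent for any $k\ge3$. In particular, we do not know whether three parties can match two.

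## 2 Two Parties

Each party summarizes its data by a distribution on points and a distribution on sets. If the two summaries are close, sampling their difference gives low-variance estimates of all errors. If they are far apart, the same samples give a direction in which to improve the current classifier.

### 2.1 A Stable Summary

The summary is the equilibrium of an entropy-regularized game, known as a quantal response equilibrium [15].

**Lemma 2.1.** Let $\mathcal S$ be a finite indexed family of subsets of $X$. Let $\sigma>0$ and $\ell\ge\max\{\ln(2|X|),\ln(2|\mathcal S|)\}$. One can assign to each $\alpha\in\mathbb R^X$ with $\|\alpha\|_1\le1/2$ distributions $P$ on $X\times\{\pm1\}$ and $Q$ on $\mathcal S\times\{\pm1\}$ such that, writing
$$p(x)=P(x,1)-P(x,-1),\qquad F=\sum_{S,s}Q(S,s)\,s\mathbf 1_S,$$

1. $|\alpha(S)-p(S)|\le\sigma$ for all $S\in\mathcal S$, and $\|F\|_\infty\le2\sigma$;
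2. for any two vectors $\alpha,\alpha'$ and their summaries,
$$\langle\alpha-\alpha',F-F'\rangle\ge\frac{\sigma}{4\ell}\big(\|P-P'\|_1+\|Q-Q'\|_1\big)^2.$$

*Proof.* Let $a=\sigma/(2\ell)$ and let $H$ denote entropy. Take the saddle point of the convex-concave game
$$\min_P\max_Q\ \langle\alpha-p,F\rangle-aH(P)+aH(Q).$$
Letting each player in turn deviate to a point mass shows that the value $V$ satisfies
$$\max_S|\alpha(S)-p(S)|-\frac\sigma2\le V\le\langle\alpha,F\rangle-\|F\|_\infty+\frac\sigma2\le\frac{\sigma-\|F\|_\infty}2.$$
This proves item 1.

At the saddle point, $P(x,s)\propto e^{sF(x)/a}$ and $Q(S,s)\propto e^{s(\alpha-p)(S)/a}$. Therefore
$$a\langle P-P',\ln P-\ln P'\rangle=\langle p-p',F-F'\rangle,$$
$$a\langle Q-Q',\ln Q-\ln Q'\rangle=\langle\alpha-\alpha'-(p-p'),F-F'\rangle.$$
By Pinsker's inequality, the left sides are at least $a\|P-P'\|_1^2$ and $a\|Q-Q'\|_1^2$. Adding gives item 2. ∎

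### 2.2 Estimation on Part of the Domain

We need two standard facts.

**Lemma 2.2** ([10]; see also [4]). Two parties holding $b$-bit strings can find the first position where they differ, or report that there is none, with error probability $\delta$ and $O(\log(2b/\delta))$ bits.

**Lemma 2.3.** Let $(Y_i)$ be an adapted sequence with $|Y_i|\le1$, and let $0<\kappa\le1/2$. With probability at least $1-2e^{-\ell}$, for all $t$,
$$\Big|\sum_{i\le t}(Y_i-\mathbb E_{i-1}Y_i)\Big|\le\kappa\sum_{i\le t}Y_i^2+\frac\ell\kappa.$$

*Proof.* We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Hence $\exp\sum_{i\le t}\big(\pm\kappa(Y_i-\mathbb E_{i-1}Y_i)-\kappa^2Y_i^2\big)$ is a supermartingale for each sign. Apply Ville's maximal inequality. ∎

From here on Alice holds a vector $\alpha$, Bob holds $\beta$, and $\nu=\alpha+\beta$. The family $\mathcal S$ and all parameters are public.

The next protocol uses correlated sampling [4] to describe the difference of the summaries. To keep the variance small, it sets aside points that lie in many sets. Some of these are identified by iterative reweighting, as in [6].

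**Lemma 2.4.** Suppose $\|\alpha\|_1,\|\beta\|_1\le1/2$, $0<\sigma\le\tau\le1/2$, $1\le J\le1/\tau$ and $0<\delta<1$. For a large universal constant $C$, put
$$\ell=\ln\frac{16(|X|+|\mathcal S|)}{\sigma\delta},\qquad T=\left\lceil\frac{C\ell^2\tau}{\delta\sigma^2}\right\rceil.$$
With $O(T\ell)$ bits, the parties obtain public numbers $\mathrm{est}(S)$, functions $\phi_1,\dots,\phi_T\in[-1,1]^X$ and $r\in[0,1]^X$, and a convex combination $q$ of indicators of sets in $\mathcal S\cup\{\emptyset\}$, such that:

1. Always $1-r\le Jq$. If $J=1$, then $r\equiv1$.
2. With probability at least $1-\delta$, either $\langle\nu,\phi_t\rangle\ge6J\tau$ for some $t$, or $|\mathrm{est}(S)-\langle\nu,r\mathbf 1_S\rangle|\le14\sigma$ for all $S\in\mathcal S$.

*Proof.* Define
$$I=(X\sqcup\mathcal S)\times\{\pm1\},\qquad \Delta=2\sqrt{5T\ell/J},\qquad c=T\sigma/\Delta,\qquad b=\lceil|I|/c\rceil.$$
Note that $T\ge20J\ell$, and hence $c\ge\sigma$.

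**The protocol.** There are $T$ rounds. Round $t$ has an active region $R_t\subset X$, and produces a signed point, a signed set, or nothing.

Let $N_t(S)$ count the rounds $s<t$ that produced a point of $S\cap R_s$. Let $q_t$ be the average of the indicators $\mathbf 1_S$ with weights proportional to $2^{N_t(S)}$. Let $M_t(x)$ count the rounds $s<t$ that produced a set containing $x$. Put
$$R_t=\{x:\ q_t(x)\le2/J,\ \ M_t(x)<2T/J\}.$$

Using Lemma 2.1 for the family $(S\cap R_t)_{S\in\mathcal S}$, Alice summarizes $\alpha$ and Bob summarizes $-\beta$. View their summaries as vectors $A=(P_t,Q_t)$ and $B=(P'_t,Q'_t)$ in $[0,1]^I$, and let $W_t=\|A-B\|_1$.

The shared coins specify $b$ independent *trials*, each a uniform pair $(i,y)\in I\times[0,cb/|I|]$. Alice's bit in a trial is $\mathbf 1[y<A_i]$ and Bob's is $\mathbf 1[y<B_i]$. A trial has index $i$ and differing bits with probability $|A_i-B_i|/(cb)$.

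The parties find the first trial with differing bits and exchange those bits. If its index is $(z,s)$, the round produces the point or set $z$, with sign $s\cdot\mathrm{sign}(A_{z,s}-B_{z,s})$. The *duration* $\theta_t$ is the position of this trial divided by $b$. If there is no such trial, the round produces nothing and $\theta_t=1$.

Lemma 2.2 implements each round with $O(\ell)$ bits and error probability $\delta/(4T)$. At a loss of $\delta/4$, we analyze item 2 for the process without these errors.

**The outputs.** Let $\Theta=\sum_t\theta_t$. Let $Y(S)$ be the sum of the signs over rounds $t$ that produced a point of $S\cap R_t$. Set
$$r=\frac{\sum_t\theta_t\mathbf 1_{R_t}}\Theta,\qquad q=\frac{\sum_t\theta_tq_t}{2\Theta}+\frac{M_{T+1}}{2T},\qquad \mathrm{est}(S)=\frac{cY(S)}\Theta.$$
Item 1 follows from the definition of $R_t$.

Let $\Phi_0=0$. If round $t$ produces a set $S$ with sign $s$, let $\Phi_t=\Phi_{t-1}+s\theta_t\mathbf 1_{S\cap R_t}$. Otherwise let $\Phi_t=\Phi_{t-1}$. Define $\phi_t$ by clipping $\Phi_t/(5\Delta)$ to $[-1,1]$.

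**Concentration.** The sum $\sum_S2^{N_t(S)}$ grows by a factor of at most $1+2/J$ per round. Thus
$$N_{T+1}(S)\le(\ell+2T/J)/\ln2\le5T/J.$$
Also, $\Phi_t(x)$ changes at most $2T/J+1\le5T/J$ times for each $x$.

Reveal the trials one at a time, ending each round at its first difference. Each revealed trial in round $t$ adds $(p_t-p_t')(S\cap R_t)/(cb)$ to $Y(S)$ in conditional expectation. Writing $\rho_t=W_t/(cb)$ for the probability of a difference, we also have
$$\mathbb E_{t-1}[\Phi_t-\Phi_{t-1}]=\frac{\omega_t}c(F_t-F'_t),\qquad \omega_t=\frac1{b^2}\sum_{j=1}^bj(1-\rho_t)^{j-1}\le1.\tag{1}$$

Apply Lemma 2.3 with $\kappa=\sqrt{\ell J/(5T)}$ to each $Y(S)$ and each $\Phi_t(x)$, and with $\kappa=1/2$ to the durations. With probability at least $1-\delta/4$, for all $S$ and $t$,
$$\Big|cY(S)-\sum_s\theta_s(p_s-p'_s)(S\cap R_s)\Big|\le c\Delta=T\sigma,\tag{2}$$
$$\|\Phi_t\|_\infty\le\frac{4\sigma T}c+\Delta=5\Delta,\qquad \sum_s\mathbb E_{s-1}\theta_s\le\frac32\Theta+2\ell.\tag{3}$$

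**Many distant summaries give a good direction.** Call round $t$ *distant* if $W_t>c$, and let $Z_t=\langle\nu,\Phi_t\rangle$. By (1) and Lemma 2.1,
$$\mathbb E_{t-1}[Z_t-Z_{t-1}]\ge\frac{\omega_t\sigma W_t^2}{4\ell c}=\frac{\sigma c}{4\ell}\Big(1-(1-\rho_t)^b(1+b\rho_t)\Big).$$
This is always nonnegative. In a distant round $b\rho_t>1$, so it is at least $(1-2/e)\sigma c/(4\ell)\ge\sigma c/(16\ell)$.

By item 1 of Lemma 2.1, $|Z_t-Z_{t-1}|\le\theta_t(W_t+2\sigma)$. The variable $\theta_tW_t/c$ is at most $\rho_t$ times a geometric variable with parameter $\rho_t$, so it exceeds $1+y$ with probability at most $e^{-y}$. A union bound and $\sigma\le c$ give
$$\mathbb E\max_t|Z_t-Z_{t-1}|\le c(4+\ln T).$$

Stop when $Z_t$ first reaches $30J\tau\Delta$, or at time $T$. By optional stopping, the expected number of distant rounds up to this time is at most
$$\frac{16\ell}{\sigma c}\big(30J\tau\Delta+c(4+\ln T)\big)=\frac{16\ell}\sigma\Big(\frac{600\tau\ell}\sigma+4+\ln T\Big)\le\frac{\delta T}8.$$
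The last inequality holds for large $C$, since $\ln T\le\ln C+O(\ell)$. So with probability at least $1-\delta/4$, either the threshold is reached or fewer than $T/2$ rounds are distant.

If the threshold is reached, (3) shows that no clipping occurs, and $\langle\nu,\phi_t\rangle\ge6J\tau$. Otherwise at least $T/2$ rounds have $\rho_t\le1/b$, and in these rounds
$$\mathbb E_{t-1}\theta_t=\frac1b\sum_{j=0}^{b-1}(1-\rho_t)^j\ge\frac12.$$
Then (3) gives $\Theta\ge T/12$. By (2) and Lemma 2.1, every estimate has error at most $12\sigma+2\sigma$. ∎

### 2.3 Estimation on the Whole Domain

We now repeat the protocol on the part that was set aside, halving $J$ each time.

**Lemma 2.5.** Let $K\ge2$, $\tau>0$, $0<\delta<1$ and $\ell=\log(K|X||\mathcal S|/\delta)$. Suppose that $\|\alpha\|_1,\|\beta\|_1\le K\tau$ and that $\nu(S)\ge-\tau$ for all $S\in\mathcal S$.

With $O(K\ell^3\log^4K/\delta)$ bits, the parties obtain public estimates of all $\nu(S)$ and a public list of $O(K\ell^2\log^4K/\delta)$ functions in $[0,1]^X$. With probability at least $1-\delta$, either some listed $v$ has $\langle\nu,v\rangle\ge\tau$, or all estimates have error at most $\tau/16$.

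*Proof.* Round $K$ up to a power of two and rescale so that $K\tau=1/2$. Write $\tau=2^{-a}$ and $J_i=2^{a-i}$. Start with $w_0\equiv1$ and $q_0\equiv\tau$.

For $i=1,\dots,a$, apply Lemma 2.4 to $w_{i-1}\alpha$ and $w_{i-1}\beta$, with $J=J_i$, $\sigma=\tau/(224a)$ and failure probability $\delta/a$. Denote the resulting functions by $r_i,q_i$, and put $w_i=w_{i-1}(1-r_i)$. For every $i\ge0$,
$$0\le w_i\le J_iq_i,\qquad\langle\nu,q_i\rangle\ge-\tau.$$

For each $\phi$ produced in step $i$, list
$$v=\frac12\Big(q_{i-1}+\frac{w_{i-1}\phi}{J_{i-1}}\Big)\in[0,1]^X.$$
If $\langle w_{i-1}\nu,\phi\rangle\ge6J_i\tau=3J_{i-1}\tau$, then $\langle\nu,v\rangle\ge\tau$.

Since $J_a=1$, we have $w_a=0$, and therefore $\sum_iw_{i-1}r_i\equiv1$. So if every step gives accurate estimates, their sum is within $14a\sigma=\tau/16$ of $\nu(S)$. Each of the $a$ steps has $O(K\ell^2a^3/\delta)$ rounds. ∎

A party whose vector violates the norm bound can replace it by zero. The cost bound thus holds even when the assumptions fail.

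### 2.4 Proof of Theorem 1.2

Mistake counts are integers, so we may assume $\gamma\ge1/(2n)$. Let $M=\lfloor\log_2n\rfloor+1$. We describe a *pass*, which turns a public classifier $g_0$ with $E>0$ mistakes into one with at most $\mathrm{OPT}+\gamma E/4$ mistakes. Put $\xi=\gamma E/(4(M+1))$.

A pass collects a public list of candidates in $[-1,1]^X$. It also maintains a public family $V$ of at most $|\mathcal H|$ classifiers, whose errors differ by at most $\tau$. Initially $V=\mathcal H$ and $\tau=n$. Write $b(V)=\min_{h\in V}\mathrm{err}(h)$.

While $\tau\ge\max\{1,\xi\}$, the parties run the following stage and halve $\tau$. We show that, unless Lemma 2.5 fails, a stage does one of two things:

- it lists a candidate of error at most $b(V)$; or
- it produces a family $V'$ whose errors differ by at most $\tau/2$, with $b(V')\le b(V)+\xi$.

**A stage.** Let $g$ be the better of $g_0$ and the first member of $V$, and list it. Then $\mathrm{err}(g)\le\min\{E,b(V)+\tau\}$. We may assume $\mathrm{err}(g)>b(V)$.

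Let $\alpha(x)$ be the number of Alice's examples at $x$ that $g$ misclassifies, minus the number it classifies correctly. Define $\beta$ likewise for Bob. Then
$$\mathrm{err}\big(g(1-2v)\big)=\mathrm{err}(g)-\langle\nu,v\rangle\qquad\text{for }v\in[0,1]^X.\tag{4}$$
By listing $v$ we mean listing $g(1-2v)$. Any listed $v$ with $\langle\nu,v\rangle\ge\tau$ gives the first outcome. Also, the sets $D_h=\{x:h(x)\ne g(x)\}$ satisfy $\nu(D_h)\ge-\tau$ for all $h\in V$.

Start with $U=\emptyset$. While some party has more than $\xi/2$ examples misclassified by $g$ in some $D_h\setminus U$, it announces $h$, and $D_h$ is added to $U$. This takes $j\le2E/\xi$ steps. Afterwards, for all $h\in V$,
$$\nu(D_h\cap U)\ge\nu(D_h)-\xi\ge-2\tau.\tag{5}$$

If $j\ge1$, list $v_0=(\sum_{i\le j}\mathbf 1_{D_{h_i}}-\mathbf 1_U)/j$, where $h_1,\dots,h_j$ were announced. We may assume $\langle\nu,v_0\rangle<\tau$, which gives $\nu(U)\ge-2j\tau$. The number of examples in $U$ is then at most
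$$2E-\nu(U)\le6E\tau/\xi.$$

Apply Lemma 2.5 to $\mathbf 1_U\alpha$, $\mathbf 1_U\beta$ and the sets $D_h$, with $2\tau$ in place of $\tau$, $K=3E/\xi$ and $\delta=1/(3M^2)$. List $\mathbf 1_Uv$ for each resulting $v$. We get either the first outcome or estimates of all $\nu(D_h\cap U)$ to within $\tau/8$.

Replace each $h\in V$ by the classifier that equals $h$ on $U$ and $g$ elsewhere. By (4) and (5), this increases its error by at most $\xi$. Let $V'$ contain those whose estimate is within $\tau/4$ of the largest estimate. The best one is retained, and all retained ones are within $\tau/2$ of it. This is the second outcome.

**The end of a pass.** There are at most $M$ stages. If all give the second outcome, the errors in the final family differ by at most $\xi$, since they are integers and $\tau<\max\{1,\xi\}$. List one member of that family. In either case, some candidate has error at most an integer $b^*\le\mathrm{OPT}+(M+1)\xi$.

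By thresholding, approximate each candidate to within $2^{1-p}$ by an average of $2^p$ classifiers, where $p=\lceil\log_2(4n)\rceil$. This changes its error by at most $1/4$. Using $O(M)$ bits per candidate, select the collection with the fewest total mistakes. Then repeatedly keep its better half, using $O(M^2)$ bits. The remaining classifier makes at most $b^*+1/4$ mistakes, and hence at most $b^*\le\mathrm{OPT}+\gamma E/4$.

**Iteration and cost.** Run $M$ passes from an arbitrary classifier, stopping if the error reaches zero. With probability at least $2/3$, none of the at most $M^2$ uses of Lemma 2.5 fails. The final error is then at most
$$\frac{\mathrm{OPT}}{1-\gamma/4}+(\gamma/4)^Mn\le(1+\gamma/3)\mathrm{OPT}+\gamma/2.$$
If $\mathrm{OPT}\ge1$, this is at most $(1+\gamma)\mathrm{OPT}$. If $\mathrm{OPT}=0$, the error is zero by integrality.

Finally, $K=O(M/\gamma)$, $\log K=O(M)$ and $\ell=O(\log(2n|X||\mathcal H|))$. The total cost is $O(M^2K\ell^3\log^4K/\delta)=O(\ell^3M^9/\gamma)$. ∎

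## 3 Four or More Parties

Two of the parties will hold nearly opposite vectors, with one coordinate that fails to cancel. Noise can hide this coordinate, but an improper learner can profit from noise. We therefore let other parties cancel the noise. They hold it among many additional coordinates, and cannot tell which coordinates matter. Their own, much smaller, noise is treated recursively.

Notation in this section is independent of Section 2.

### 3.1 A Tree of Masks

Fix $m\ge1$, $k=2^m$ and an integer $R\ge3$. For $0\le r\le m$, let
$$N_r=R^{4m+2-2r},\qquad\lambda_r(t)=\frac1{2R^r}e^{-|t|/R^r}.$$
A pair $(S,x)\sim\mu_r$ consists of a uniform $N_r$-subset $S\subset[N_0]$ and a vector $x$ supported on $S$, with independent coordinates of density $\lambda_r$. Thus $\mathbb E\|x\|_2^2=2N_0$ for every $r$.

**Definition 3.1.** For $|S|=N_r$ and $x\in\mathbb R^S$, the scheme $G_r(S,x)$ gives random vectors to $2^r-1$ parties. The scheme $G_0$ has no parties. For $r\ge1$, draw independent pairs $(S',y')$ and $(S'',y'')$ from $\mu_{r-1}$, conditioned on $S',S''\supset S$. One party, the *head*, receives $x-y'-y''$. The others receive independent runs of $G_{r-1}(S',y')$ and $G_{r-1}(S'',y'')$.

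By induction, the vectors of $G_m(S,x)$ sum to $x-\zeta$, where $\zeta$ is a sum of $k$ independent vectors with independent $\lambda_0$ coordinates.

### 3.2 Short Transcripts Do Not Notice a Shift

Consider a deterministic protocol of cost $K$ among the parties of $G_r$ and any number of *outside* parties. The outside inputs may have any joint distribution given $(S,x)$, independently of the internal randomness of the scheme.

The inputs that produce a transcript $\omega$ form a product set. Hence, if the outside inputs are generated from $(S,x)$ and the scheme is run on $(S,\tilde x)$, the probability of $\omega$ is
$$g_\omega(S,x)\,\Phi_\omega(S,\tilde x).$$
Here $g_\omega$ and $\Phi_\omega$ are the probabilities that the respective parties' inputs are consistent with $\omega$. Let $\psi(t)=(1-t)_+^2$, a convex nonincreasing function.

**Lemma 3.2.** There is a universal constant $C$ with the following property. Draw $(S,x)\sim\mu_r$, let $\omega$ be the transcript when $\tilde x=x$, and let $j$ be uniform in $S$. For every fixed $|v|\le R^r$,
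$$\mathbb E\,\psi\!\left(\frac{\Phi_\omega(S,x+ve_j)}{\Phi_\omega(S,x)}\right)\le\frac{C^rR^2K}{N_r}.$$

Step 3 of the proof uses the path argument and the Pythagorean inequality of Bar-Yossef, Jayram, Kumar and Sivakumar [3]. That argument needs two conditionally independent groups, each insensitive to small shifts. This is why the scheme uses two masks.

*Proof.* We use induction on $r$. For $r=0$ we have $\Phi_\omega\equiv1$. Let $r\ge1$, let $\Phi',\Phi''$ be the factors of the two subschemes, and put
$$\vartheta=\frac{C^{r-1}R^2K}{N_{r-1}}=\frac{C^{r-1}K}{N_r}.$$

**Step 1: the subschemes cannot focus on $S$.** Fix $|s|\le R^{r-1}$. For $i\in S'$ let
$$a_i^\omega=\psi\!\left(\frac{\Phi'_\omega(S',y'+se_i)}{\Phi'_\omega(S',y')}\right)\in[0,1],$$
with value zero if the denominator vanishes. Let $\bar a^\omega$ be the average over $i\in S'$. The pair $(S',y')$ has law $\mu_{r-1}$. Treating all other parties as outside parties, the induction hypothesis gives $\mathbb E\bar a^\omega\le\vartheta$.

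Given $(S',y')$, the set $S$ is a uniform $N_r$-subset of $S'$. Sampling without replacement has no larger exponential moments than sampling with replacement [13], and $e^a\le1+2a$ on $[0,1]$. So for each fixed $\omega$,
$$\mathbb E\exp\Big(\sum_{i\in S}a_i^\omega-2N_r\bar a^\omega\Big)\le1.$$
Sum over the at most $2^K$ transcripts and apply Jensen's inequality. For the actual transcript we get
$$\mathbb E\,a_j^\omega\le2\vartheta+K/N_r\le3\vartheta.\tag{6}$$
The same bound holds for $\Phi''$.

**Step 2: two groups are insensitive to small shifts.** Let
$$W=(S,S',S'',y'|_{S^c},y''|_{S^c}),\qquad u=x-y'|_S.$$
Given $W$, the coordinates of $u$ are independent with density $\bar\lambda=\lambda_r*\lambda_{r-1}$. This density inherits from $\lambda_r$ the bound
$$e^{-1}\le\bar\lambda(t+z)/\bar\lambda(t)\le e\qquad\text{for }|z|\le R^r.\tag{7}$$
Given $(W,u)$, the coordinates of $y'|_S$ and $y''|_S$ are all independent. The variable $y''_i$ has density $\lambda_{r-1}$, and $y'_i$ has density
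$$\pi(t\mid u_i)=\lambda_r(u_i+t)\lambda_{r-1}(t)/\bar\lambda(u_i).$$

Put the outside parties and the first subscheme in one group. Put the head and the second subscheme in another. The head holds $u-y'|_{S^c}-y''$, so the two groups have independent inputs given $(W,u)$. Suppressing $W$, the transcript has law $P_u(\omega)=A_\omega(u)B_\omega(u)$, where
$$A_\omega(u)=\int_{\mathbb R^S}g_\omega(u+y)\,\Phi'_\omega(y)\prod_i\pi(y_i\mid u_i)\,dy,$$
$$B_\omega(u)=\int_{\mathbb R^S}f_\omega(u-y)\,\Phi''_\omega(y)\prod_i\lambda_{r-1}(y_i)\,dy.$$
Here $f_\omega$ indicates that the head's input is consistent with $\omega$.

We claim that for $|s|\le R^{r-1}$,
$$\mathbb E\,\psi\!\left(\frac{A_\omega(u+se_j)}{A_\omega(u)}\right)+\mathbb E\,\psi\!\left(\frac{B_\omega(u+se_j)}{B_\omega(u)}\right)\lesssim\vartheta.\tag{8}$$

Write $\mathbb E_*$ for expectation given $(W,u,\omega,j)$. Substituting $y\mapsto y+se_j$ gives
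$$\frac{B_\omega(u+se_j)}{B_\omega(u)}\ge\mathbb E_*[L\rho],\qquad L=\frac{\lambda_{r-1}(y''_j+s)}{\lambda_{r-1}(y''_j)},\qquad\rho=\frac{\Phi''_\omega(y''+se_j)}{\Phi''_\omega(y'')}.$$
This is an inequality because we discard the region where $\Phi''_\omega(y)=0$. We have $0\le L\le e^2$, so
$$\psi(\mathbb E_*[L\rho])\le2(1-\mathbb E_*L)^2+2e^4\,\mathbb E_*\psi(\rho).$$
By (6), the second term has expectation $O(\vartheta)$.

Before conditioning on $\omega$, the variable $L$ has mean one. Pinsker's inequality and independence of the coordinates therefore give
$$\mathbb E(1-\mathbb E_*L)^2\lesssim I(y''_j;\omega\mid W,u,j)\le\frac{I(y''|_S;\omega\mid W,u)}{N_r}\le\frac K{N_r}\le\vartheta.$$

For $A$, substitute $y\mapsto y-se_j$. The same argument applies with $\rho=\Phi'_\omega(y'-se_j)/\Phi'_\omega(y')$ and
$$L=\frac{\pi(y'_j-s\mid u_j+s)}{\pi(y'_j\mid u_j)}=\frac{\lambda_{r-1}(y'_j-s)\,\bar\lambda(u_j)}{\lambda_{r-1}(y'_j)\,\bar\lambda(u_j+s)}.$$
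This $L$ also has conditional mean one and is at most $e^2$. Claim (8) follows.

**Step 3: from small shifts to large shifts.** For distributions $P,Q$, define
$$h^2(P,Q)=\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)^2,\qquad \mathsf d(P,Q)=\mathbb E_{\omega\sim P}\,\psi\big(Q(\omega)/P(\omega)\big).$$
Then $h$ is a metric, and
$$\tfrac14\mathsf d(P,Q)\le h^2(P,Q)\le\mathsf d(P,Q)+\mathsf d(Q,P).$$

Since $\psi(tt')\le2\psi(t)+2\psi(t')$, (8) gives $\mathbb E\,\mathsf d(P_u,P_{u+se_j})\lesssim\vartheta$. Using this for $-s$ and changing measure by (7) bounds the reverse divergence. Thus $\mathbb E\,h^2(P_u,P_{u+se_j})\lesssim\vartheta$.

Divide the shift $v$ into $R$ equal steps. The triangle inequality, Cauchy–Schwarz and (7) yield
$$\mathbb E\,h^2(P_u,P_{u+ve_j})\lesssim R^2\vartheta.$$

Write $A,B$ for the factors at $u$, and $\tilde A,\tilde B$ for those at $u+ve_j$. The four products $AB$, $A\tilde B$, $\tilde AB$ and $\tilde A\tilde B$ are probability distributions, since each arises from running the protocol on independent inputs for the two groups. By the AM–GM inequality,
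$$h^2(AB,A\tilde B)+h^2(\tilde AB,\tilde A\tilde B)=4-2\sum_\omega(A+\tilde A)\sqrt{B\tilde B}\le2h^2(AB,\tilde A\tilde B).$$
Consequently,
$$\mathbb E\,\psi\!\left(\frac{B_\omega(u+ve_j)}{B_\omega(u)}\right)=\mathbb E\,\mathsf d(AB,A\tilde B)\lesssim R^2\vartheta.\tag{9}$$

**Step 4: removing the conditioning.** We have
$$\Phi_\omega(S,\tilde x)=\mathbb E\big[\Phi'_\omega(S',y')\,B_\omega(\tilde x-y'|_S)\big],$$
where $(W,y')$ has its original law given $S$. Bayes' rule gives
$$\frac{\Phi_\omega(S,x+ve_j)}{\Phi_\omega(S,x)}\ge\mathbb E\left[\frac{B_\omega(u+ve_j)}{B_\omega(u)}\,\middle|\,S,x,\omega,j\right].$$
Apply $\psi$, Jensen's inequality and (9). The resulting bound is $O(R^2\vartheta)$, with a universal constant that does not depend on $C$. Choosing $C$ large enough completes the induction. ∎

### 3.3 From Vectors to Samples

We turn the vectors into samples through a well-conditioned sign matrix. Hadamard matrices are used in a similar way in [7], to pass between Euclidean and coordinatewise bounds.

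**Lemma 3.3.** Let $B\in\{\pm1\}^{D\times D}$ be invertible, with $D\ge N_0$ and $\|B^{-1}\|_{\mathrm{op}}\le Z/\sqrt D$. Let $\mathcal H$ consist of its rows $h_1,\dots,h_D$, and suppose
$$\epsilon\le\frac1{1300\,k^{3/2}ZR^{m+1}}.$$
For some $n=O_k(DZR^{2m+1})$, every $k$-party protocol with excess error $\epsilon$ has cost $K$ satisfying
$$K+10\ge\frac{c_kR^{2m}}{(Z\ln R)^2},$$
where $c_k>0$ depends only on $k$.

*Proof.* Suppose otherwise. Let $\Lambda=k\ln(100kN_0)=O_k(\ln R)$, and note that $Z\ge1$. For sufficiently small $c_k$,
$$\frac{C^mK}{R^{2m}}\le10^{-4},\qquad\frac{16Z^2}{N_m}\le0.01,\qquad Z\Lambda\sqrt{2(K+10)}\le\frac{R^m}4.\tag{10}$$
In particular, $k\le\Lambda\le R^m/8$.

**The inputs.** Draw $(S,x)\sim\mu_m$ and a uniform $j\in S$. One party receives $-x$. The other $k-1$ parties receive $G_m(S,x)$ in the *null* distribution and $G_m(S,x+R^me_j)$ in the *planted* distribution.

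Let $\Gamma=27\sqrt{kN_0}$. A party whose vector $a^{(i)}$ has norm above $\Gamma$ replaces it by zero. It pads the vector to dimension $D$, and rounds each coordinate of $2DB^{-1}a^{(i)}$ to a nearest even integer. Call the result $\eta^{(i)}$.

For each $z\in[D]$, its sample contains $|\eta^{(i)}(z)|$ copies of $(z,\mathrm{sign}\,\eta^{(i)}(z))$. This gives at most $2DZ\Gamma+D$ examples. The party adds oppositely labeled pairs at one point until it has exactly $2\lceil DZ\Gamma+D\rceil$ examples. Thus $n\le6kDZ\Gamma$.

Fix the coins so that the protocol succeeds with probability at least $2/3$ under the planted distribution. For its output $f_\omega$, let $w_\omega=(B^{-1})^{\top}f_\omega$. Then $\|w_\omega\|_2\le Z$.

**A successful protocol points to $j$.** Under the planted distribution, the vectors sum to $a=R^me_j-\zeta$. Except with probability $0.03$, all of the following hold.

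- No vector is replaced by zero. Each has expected squared norm at most $7N_0$, so this follows from Markov's inequality.
- $\|\zeta\|_\infty\le\Lambda$, by a union bound over $kN_0$ Laplace variables.
- $|\langle w_\omega,\zeta\rangle|\le R^m/4$ for every transcript $\omega$. To see this, condition on the magnitudes $|\zeta_i|\le\Lambda$. The signs remain independent and uniform, so Hoeffding's inequality, (10) and a union bound over $2^K$ transcripts apply.

Rounding changes each party's vector by at most $D$ in $\ell_1$. Hence
$$\mathrm{err}(f_\omega)-\mathrm{err}(h_j)\ge D\big(a_j-\langle w_\omega,a\rangle\big)-kD.$$
If the protocol succeeds, it follows that
$$R^m(1-w_\omega(j))-\zeta_j+\langle w_\omega,\zeta\rangle\le k+6\epsilon kZ\Gamma\le R^m/4.$$
Thus $w_\omega(j)\ge1/4$ with planted probability at least $2/3-0.03$.

**A short protocol cannot do so.** At most $16Z^2$ coordinates of $w_\omega$ are at least $1/4$. Under the null distribution, $j$ is uniform in $S$ given $(S,\omega)$. So by (10), the event $w_\omega(j)\ge1/4$ has null probability at most $0.01$.

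By Lemma 3.2, the total variation distance between the null and planted laws of $(S,x,j,\omega)$ is
$$\mathbb E_{\mathrm{null}}\left(1-\frac{\Phi_\omega(S,x+R^me_j)}{\Phi_\omega(S,x)}\right)_+\le\sqrt{\frac{C^mK}{R^{2m}}}\le0.01.$$
The planted probability is therefore at most $0.02$, a contradiction. ∎

### 3.4 Proof of Theorem 1.3

Take $R=\lfloor(1300k^{3/2}\epsilon)^{-1/(m+1)}\rfloor$. Let $D$ be the least power of two that is at least $N_0$, and let $B$ be the Sylvester–Hadamard matrix of order $D$. Its rows are the parities on $\log_2D$ bits, and $Z=1$. Both $D$ and $n$ are polynomial in $1/\epsilon$. Lemma 3.3 gives
$$K=\Omega_k\!\left(R^{2m}/\log^2R\right)=\Omega_k\!\left(\epsilon^{-2m/(m+1)}/\log^2(1/\epsilon)\right).\qquad∎$$

### 3.5 Proof of Theorem 1.4

We use finite projective spaces, whose small VC dimension and good spectrum were also combined in [1].

Choose a prime $q\ge3$ with $N_0^{1/d}\le q\le4N_0^{1/d}$. Let $A$ be the hyperplane–point incidence matrix of the $d$-dimensional projective space over $\mathbb F_q$. Its order is $D=(q^{d+1}-1)/(q-1)\in[q^d,2q^d]$. Put $B=2A-\mathbf 1\mathbf 1^\top$.

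The rows of $B$ have VC dimension at most $d$. Indeed, $d+1$ independent points lie in no hyperplane. Among $d+1$ dependent points, one lies in every hyperplane that contains the others.

The matrix $A$ has all row and column sums equal to $(q^d-1)/(q-1)$, and
$$AA^\top=q^{d-1}I+\frac{q^{d-1}-1}{q-1}\mathbf 1\mathbf 1^\top.$$
So on $\mathbf 1^\perp$ the singular values of $B$ equal $2q^{(d-1)/2}$. On $\mathbf 1$ its eigenvalue has absolute value $q^d-(q^d-1)/(q-1)\ge q^d/2$. We may therefore take $Z=\sqrt{2q}=O(R^{(2m+1)/d})$.

Choose $R=\Theta_k\big(\epsilon^{-1/(m+1+(2m+1)/d)}\big)$, with a constant small enough for Lemma 3.3 to apply. For large $d$, the lemma gives
$$K=\Omega_k\!\left(R^{2m-(4m+2)/d}/\log^2R\right).$$
As $d\to\infty$, the exponent of $1/\epsilon$ tends to $2m/(m+1)$. Taking $d$ sufficiently large proves the theorem. ∎
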